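# Are Tail Labels the Right Outliers? The Rigidity of Sparse Random Label Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A label matrix with many rare labels can be split into a low-rank part and a sparse part, and the sparse part is expected to receive the rare labels. Whether this is the best split appears not to have been examined. This paper determines the best split for random label matrices of any vanishing density. Up to lower-order terms, and for all $k$ at once, no real matrix of rank $k$ is closer in Hamming distance than a copy of the best $k$ rows and columns. In particular, an $n\times n$ Bernoulli($\pi$) matrix with $1/n\ll\pi\ll1$ has rigidity $(1-\alpha+o(1))\pi n^2$ at rank $\alpha n$. For independent labels, treating the rarest ones as outliers is asymptotically optimal when labels do not outnumber examples, and can fail when they do. The proof combines a random division of the labels with a new bound on the number of routings that a sparse linear system can perform.

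**CCS Concepts:** • Theory of computation → *Machine learning theory; Algebraic complexity theory*

**Keywords:** Multi-label Learning; Tail Labels; Matrix Rigidity

## 1. INTRODUCTION

In multi-label learning, the annotations of $n$ examples by $L$ labels form a binary matrix $Y$. Embedding methods cope with large $L$ by fitting a matrix of low rank to $Y$ [16]. In tagging and recommendation, however, most labels occur on very few examples, and these tail labels make the rank large [3].

Xu, Tao and Xu [15] therefore proposed to write $Y$ as a matrix of rank $k$ plus a sparse matrix, with the sparse matrix meant to absorb the tail labels. Their objective does not force this outcome. It may add ones as well as remove them, and it may replace entries by real numbers tuned to create linear dependencies. Could such changes reach rank $k$ much more cheaply than discarding rare labels?

We show that for random label matrices the only useful alternative is to discard examples. Let $R_Y(k)$ be the least number of entries that must change to bring the rank down to $k$. Let $C_Y(k)$ be the least number of ones left outside $k$ lines, where a *line* is a row or a column. If $Y$ is random with at most $N$ ones and $q=N/(nL)$, then with high probability, for every $k$,

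$$C_Y\big(k+\varepsilon\min(n,L)\big)-\varepsilon N\;\le\;R_Y(k)\;\le\;C_Y(k),\tag{1}$$

where $\varepsilon=O(\log^{-1/4}(1/q))$. Theorem 1 gives the precise statement. It covers labels with two examples each as well as densities that tend to zero arbitrarily slowly. From it we derive a formula for $R_Y(k)$ in terms of the label frequencies (Theorem 2). We also show that one minimum cut nearly solves the penalized decomposition problem, and solves it exactly for every forest (Theorem 3).

## 2. RELATED WORK

Earlier results fall into three groups: recovery of a planted decomposition, rigidity bounds, and ranks of sparse random matrices.

Chandrasekaran et al. [5] and Candès et al. [4] recovered a planted incoherent low-rank matrix from sparse corruptions. Here nothing is planted, and the low-rank part that we find is concentrated on lines.

The function $R_Y$ is the matrix rigidity of Valiant [14], who showed that it equals $(n-k)^2$ for a generic square matrix. Pudlák and Rödl [12] treated dense random binary matrices over the reals. For sparse matrices, the closest work is that of Golovnev, Regev and Weinstein [10], who counted sparse matrices of rank $k$ by recording $k$ rows and $k$ columns. Alon et al. [1] extended this count to infinite fields using the zero-pattern bound of [13]. Such counts give rigidity proportional to the number of ones when $k$ is a small fraction of $n$ (see [6]). However, they lose constant factors in the exponent, so they give neither the leading constant nor the range of large $k$. Our argument uses $k$ lines in total and pays only a lower-order cost for the real values.

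Costello and Vu [8] and Coja-Oghlan et al. [7] showed that the rank of a sparse random matrix is governed by its graph. Their results concern the endpoint of (1) at which no entry is changed.

We borrow three ideas. Adding a few coordinate vectors to remove short linear relations is the pinning method, used for matrices in [7]. Keeping intermediate values as unknowns, so that all equations are quadratic, follows Ben-Or [2]. Comparing generic rank with rank on a grid is a known use of the multiplicity bound of [9].

## 3. PROBLEM FORMULATION

We identify $Y\in\{0,1\}^{n\times L}$ with its set of ones. We write $\operatorname{supp}M$ for the set of nonzero positions of $M$, $\operatorname{card}(M)$ for its size, and $M_j$ for the $j$-th column. Logarithms have base 2. Define

$$R_Y(k)=\min\{\operatorname{card}(Y-M):M\in\mathbb R^{n\times L},\ \operatorname{rank}M\le k\}.$$

Problem (3) of [15], with rank budget $k$ and sparsity budget $s$, has a solution with zero residual exactly when $s\ge R_Y(k)$. The $\pm1$ coding used there shifts $k$ by at most one. Requiring both parts to be linear in the features only restricts the feasible set, so our lower bounds hold for every feature matrix.

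### 3.1 Diffuse Label Matrices

We need only one probabilistic assumption: no single label matrix is too likely.

**Definition 1.** *Let $N\ge\max(n,L)$ be an integer with $q=N/(nL)\le1/2$, and put $\lambda=\log(1/q)$. A random binary matrix $Y$ is $N$-diffuse if*

$$\Pr(Y=y)\le2^{N\sqrt\lambda}\,q^{|y|}\qquad\text{for all }y\text{ with }|y|\le N.$$

There are two basic examples.

- The entries are independent given the features and any latent variables, with probabilities at most $2^{\sqrt\lambda}q$. This allows unequal frequencies and correlations induced by the features.
- Independently for each $j$, label $j$ is placed on a uniformly random set of $d_j\le N/L$ examples. The condition holds because $1/\binom n{d_j}\le(d_j/n)^{d_j}\le q^{d_j}$.

## 4. OPTIMIZATION

Copying $Y$ on $k$ lines and putting zeros elsewhere gives a matrix of rank at most $k$. Hence $R_Y(k)\le C_Y(k)$. For a price $\mu\ge0$ per unit of rank, the best decomposition of this type has cost

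$$\operatorname{cut}_\mu(Y)=\min_k\,\big(\mu k+C_Y(k)\big).$$

It is found by Algorithm 1.

> **Algorithm 1** Decomposition by Minimum Cut
>
> **Input:** $Y$, $\mu$
> 1. Join a source to each row, and each column to a sink, with capacity $\mu$.
> 2. For each $(i,j)\in Y$, join row $i$ to column $j$ with capacity 1.
> 3. Compute a minimum cut. Select the rows on the sink side and the columns on the source side.
>
> **Output:** the copy $M$ of $Y$ on the selected lines, and the sparse part $Y-M$.

A cut pays $\mu$ for each selected line and 1 for each uncovered one, so the minimum cut has value $\operatorname{cut}_\mu(Y)$.

## 5. THEORETICAL ANALYSIS

We now prove the lower bound in (1). If some $M$ beats every choice of lines, we show that many ones of $Y$ can be read off from a sparse linear system built from the other positions. Such systems have few possible outputs, even with unknown real coefficients. This gives $Y$ a short description, which is unlikely.

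### 5.1 Counting Routings

We use two published facts.

**Lemma 1.** *(a) [11] The common zero set of $u$ complex polynomials of degree at most 2 has at most $2^u$ irreducible components.*

*(b) [9] The order of vanishing of a nonzero polynomial of degree $\rho$ in $L$ variables, averaged over $\{0,1\}^L$, is at most $\rho/2$.*

**Lemma 2.** *Let $\ell,f_1,\dots,f_u$ be polynomials of degree at most 2 in $v$ variables. On the points where all $f_s$ vanish and $\nabla\ell\in\operatorname{span}\{\nabla f_s\}$, the function $\ell$ takes at most $2^{u+v}$ values.*

**Proof.** Introduce multipliers $\xi_s$. The conditions $f_s=0$ and $\nabla\ell=\sum_s\xi_s\nabla f_s$ are $u+v$ equations of degree at most 2. Their zero set in $\mathbb C^{v+u}$ has at most $2^{u+v}$ irreducible components. At a smooth point of a component, every tangent vector is annihilated by all $df_s$, and hence by $d\ell$. The smooth points of a component are connected and dense in it, so $\ell$ is constant on the component. □

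**Lemma 3.** *Let $\mathcal T$ be a linear space of real matrices with $L$ columns, with $\dim\mathcal T\le p$, and let $m\ge1$ be an integer. There are $a_1,\dots,a_m\in\{0,1\}^L$ such that, for every $z\in\mathbb R^L$,*

$$\dim\{\Delta z:\Delta\in\mathcal T,\ \Delta a_1=\dots=\Delta a_m=0\}\le2p/m.$$

**Proof.** Put $\mathcal T_0=\mathcal T$. Choose $a_l\in\{0,1\}^L$ to maximize the rank of $\Delta\mapsto\Delta a_l$ on $\mathcal T_{l-1}$, and let $\mathcal T_l$ be the kernel. These $m$ ranks sum to at most $p$, so one of them is at most $p/m$. By maximality, $\Delta\mapsto\Delta a$ has rank at most $p/m$ on $\mathcal T_m$ for every binary $a$.

Let $G(z)$ be the matrix of $\Delta\mapsto\Delta z$ on $\mathcal T_m$. Its entries are linear in $z$. If it has rank $\rho\ge1$ somewhere, then some $\rho\times\rho$ minor is a nonzero polynomial of degree $\rho$. Expand this minor of $G(a)+G(z)$ multilinearly in the columns. For binary $a$, every term with more than $p/m$ columns from $G(a)$ is zero. The minor therefore vanishes to order at least $\rho-p/m$ at each binary point. Lemma 1(b) gives $\rho-p/m\le\rho/2$. □

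**Definition 2.** *Let $Q(\theta)\in\mathbb R^{r\times r}$ and $B(\theta)\in\mathbb R^{r\times L}$ have entries affine in $\theta\in\mathbb R^p$, and let $\mathcal G\subseteq[r]\times[L]$. A set $\Omega\subseteq\mathcal G$ with $|\Omega|\le p$ is a routing if, for some $\theta$, the matrix $Q(\theta)$ is invertible and the following holds: for each $(i,j)\in\Omega$, row $i$ of $Q(\theta)^{-1}B(\theta)$ has exactly one nonzero entry, which lies in column $j$.*

The usual zero-pattern bound pays a logarithmic number of bits for each of the $p$ parameters. The next lemma pays this price only $O(p/m)$ times.

**Lemma 4.** *For every integer $m\ge1$, the number of routings is at most*

$$2^{2p+8m(r+L)}\sum_{s\le4p/m}\binom{|\mathcal G|}s.$$

**Proof.** A routing $\Omega$ is the graph of a map $\phi:I\to[L]$, where $I\subseteq[r]$ and $|I|\le p$. For $\sigma\in\mathbb R^I$, let $T(\theta,\sigma)$ consist of the rows $I$ of $Q^{-1}B$, with row $i$ multiplied by $\sigma_i$. Choose $(\theta^*,\sigma^*)$ at which $T$ equals the binary matrix $T^*$ of $\phi$. Let $\mathcal T$ be the image of the derivative of $T$ at this point. Then $\dim\mathcal T\le2p$.

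Put $a_0=(0,1,\dots,L-1)^\top$. A vector in a subspace of dimension $s$ is determined by a suitable set of $s$ coordinates. Lemma 3 therefore gives binary $a_1,\dots,a_m$ and a set $I_0\subseteq I$ with $|I_0|\le4p/m$ such that, for $\Delta\in\mathcal T$,

$$\Delta a_1=\dots=\Delta a_m=0\ \text{ and }\ (\Delta a_0)|_{I_0}=0\quad\Longrightarrow\quad\Delta a_0=0.\tag{2}$$

The *signature* of $\Omega$ consists of $I$, the vectors $a_l$ and $b_l=T^*a_l\in\{0,1\}^I$ for $1\le l\le m$, and the set $\Omega_0=\{(i,\phi(i)):i\in I_0\}$. The number of signatures is at most

$$2^{r+m(r+L)}\sum_{s\le4p/m}\binom{|\mathcal G|}s.$$

A signature determines the following system in $\theta$, $\sigma$ and $x_0,\dots,x_m\in\mathbb C^r$:

$$\begin{aligned}Q(\theta)x_l&=B(\theta)a_l&&(0\le l\le m),\\ \sigma_ix_{l,i}&=b_{l,i}&&(i\in I,\ 1\le l\le m),\\ \sigma_ix_{0,i}&=j-1&&((i,j)\in\Omega_0).\end{aligned}\tag{3}$$

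It has at most $2(m+1)r$ equations of degree at most 2, in at most $2p+(m+1)r$ variables. Put $\ell=\sum_{i\in I}L^i\sigma_ix_{0,i}$.

The routing gives a solution with $\theta=\theta^*$, $\sigma=\sigma^*$ and $x_l=Q^{-1}Ba_l$. At this solution $\ell=\sum_{i\in I}L^i(\phi(i)-1)$, and the base-$L$ digits of this number determine $\phi$.

Take a real vector in the kernel of the Jacobian of (3) at this solution. Let $\Delta\in\mathcal T$ be the derivative of $T$ in its $(\theta,\sigma)$ direction. Since $Q(\theta^*)$ is invertible, the first line of (3) makes the derivative of $(\sigma_ix_{l,i})_{i\in I}$ equal to $\Delta a_l$. The other two lines then give the hypotheses of (2). Hence $\Delta a_0=0$, and the derivative of $\ell$ along the vector is zero.

Thus $\nabla\ell$ lies in the span of the gradients of the equations. By Lemma 2, at most $2^{2p+3(m+1)r}$ routings share a signature. Multiplying by the number of signatures proves the bound. □

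### 5.2 Dividing the Labels

For $N,q,\lambda$ as in Definition 1, set

$$h=\lceil\lambda^{1/4}\rceil,\qquad\gamma=\lceil h^2N/n\rceil,\qquad t=80h^3N/\lambda.$$

Then $\gamma n\le2h^2N$ and $\lambda/h\le h^3$. We divide the labels into groups by a coloring $\chi:[L]\to[\gamma]$.

For $S\subseteq[n]$, write $E(S)=\operatorname{span}\{e_i:i\in S\}$. We call $S$ independent, or a basis, modulo a subspace $V$ if these vectors are so in $\mathbb R^n/V$. Given sets $S_1,\dots,S_L\subseteq[n]$, define

$$\psi_j(V)=\dim\frac{V+E(S_j)}V+|\{i\in S_j:e_i\notin V\}|,\qquad V_j=V+\sum_{j'\ne j,\ \chi(j')=\chi(j)}E(S_{j'}).$$

The quantity $\psi_j(V)$ lies in $[0,2|S_j|]$ and does not increase when $V$ grows. The next lemma says that, after a small enlargement of the subspace, labels of the same color hardly interact.

**Lemma 5.** *Let $\sum_j|S_j|\le N$, and let $W\subseteq\mathbb R^n$ be a subspace. For at least one third of all colorings $\chi$, there is $P\subseteq[n]$ with $|P|\le3n/h$ such that $V=W+E(P)$ satisfies*

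$$\sum_j\big(\psi_j(V)-\psi_j(V_j)\big)\le6N/h.\tag{4}$$

**Proof.** Let $\Lambda_1,\dots,\Lambda_h$ be independent random sets, each containing every label independently with probability $1/\gamma$. Let $P_l$ be the union of the $S_j$ over $j\in\Lambda_1\cup\dots\cup\Lambda_l$. The numbers $\Psi_l=\mathbb E\sum_j\psi_j(W+E(P_l))$, for $0\le l\le h$, are nonincreasing and lie in $[0,2N]$. Fix $l<h$ with $\Psi_l-\Psi_{l+1}\le2N/h$, and take $P=P_l$. Then $\mathbb E|P|\le hN/\gamma\le n/h$.

Draw $\chi$ uniformly and independently. For fixed $j$, the set of other labels with color $\chi(j)$ has the law of $\Lambda_{l+1}\setminus\{j\}$. By monotonicity, $\mathbb E\psi_j(V_j)\ge\mathbb E\psi_j(W+E(P_{l+1}))$. The left side of (4) is therefore nonnegative with mean at most $2N/h$. By Markov's inequality, both required bounds hold with probability at least $1/3$. □

We next describe the linear systems from which ones will be read off.

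**Definition 3.** *Fix $\chi$ and $K\subseteq[n]\times[L]$ with $|K|\le2N$. Let $\theta^1,\theta^2,\theta^3$ be $n\times L$ matrices of parameters supported on $K$. Add unused parameters so that $p=6N$.*

*A frame consists of sets $F,I_1,\dots,I_\gamma\subseteq[n]$ and $J_1,J_2\subseteq[L]$, with $|I_g|+|F|+|J_1|+|J_2|=n$ for each $g$, together with a choice of whether to transpose. It defines the following matrices.*

- *$Q_g$ is $n\times n$ and has $e_i$ as column $i$ for $i\in I_g$. Its other columns are, in order, $e_i$ $(i\in F)$, $\theta^1_j$ $(j\in J_1)$ and $\theta^2_j$ $(j\in J_2)$.*
- *$B_g$ is $n\times L$. Its column $j$ is $\theta^3_j$ if $\chi(j)=g$, and zero otherwise.*
- *$Q$ is $\operatorname{diag}(Q_1,\dots,Q_\gamma)$ or its transpose, and $B$ is the vertical stack of the $B_g$.*

*Identify $(i,j)\in[n]\times[L]$ with the position in row $i$ of block $\chi(j)$ and column $j$, and let $\mathcal G$ be the set of these positions. Let $\mathcal H(K,\chi)$ be the family of all routings of all frames.*

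**Lemma 6.** $|\mathcal H(K,\chi)|\le2^{70h^3N}$.

**Proof.** There are at most $2^{1+n+2L+\gamma n}\le2^{6h^3N}$ frames. Apply Lemma 4 with $r=\gamma n$, $p=6N$ and $m=h$. Its first factor is at most $2^{36h^3N}$. Its second factor is

$$\sum_{s\le24N/h}\binom{nL}s\le q^{-24N/h}(1+q)^{nL}\le2^{24h^3N}e^N.$$

The product of these three bounds is at most $2^{70h^3N}$. □

### 5.3 Optimality of Lines

Call a binary matrix $y$ with $|y|\le N$ *$\chi$-compressible* if there are $\Omega\subseteq y$ and $A\subseteq[n]\times[L]$ with

$$|A|\le N,\qquad|\Omega|\ge|A|+t,\qquad\Omega\in\mathcal H\big((y\setminus\Omega)\cup A,\ \chi\big).$$

**Lemma 7.** *Let $|y|\le N$, let $M\in\mathbb R^{n\times L}$, and suppose $A=\operatorname{supp}M\setminus y$ has size at most $N$. Let $W$ be the column space of $M$, and let $S_j=\{i:(i,j)\in y\cap\operatorname{supp}M\}$. Suppose that $\chi$ and $P$ satisfy the conclusion of Lemma 5 and that $y$ is not $\chi$-compressible. Then some set of at most $\operatorname{rank}M+3n/h$ lines covers all but at most $|A|+2t+6N/h$ elements of $y\cap\operatorname{supp}M$.*

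**Proof.** *Choosing the lines.* Put $V=W+E(P)$, $F=\{i:e_i\in V\}$ and $Z_j=S_j\setminus F$. Start with $V'=E(F)$ and visit each label once. If $V\cap E(Z_j)$ contains a vector $v_j\notin V'$, add that vector to $V'$ and put $j$ in $J_1$. At the end,

$$V\cap E(Z_j)\subseteq V'\qquad(j\notin J_1).\tag{5}$$

Since $V=W+E(F)$, we can extend the basis $\{e_i\}_{i\in F}\cup\{v_j\}_{j\in J_1}$ of $V'$ to a basis of $V$ using columns $M_j$, $j\in J_2$. Select the rows $F$ and the columns $J_1\cup J_2$. Their number is at most

$$|F|+|J_1|+|J_2|=\dim V\le\operatorname{rank}M+3n/h.$$

Let $J=[L]\setminus(J_1\cup J_2)$. The number of uncovered elements is $\sum_{j\in J}|Z_j|$. For $j\in J$, define three subsets of $Z_j$:

- $\Gamma_j$ is a maximal subset independent modulo $V$.
- $U_j$ is a maximal subset independent modulo $V_j$.
- $D_j=\{i\in Z_j\setminus\Gamma_j:e_i\notin V_j\}$.

Then $\psi_j(V)=|\Gamma_j|+|Z_j|$ and $\psi_j(V_j)\le|U_j|+|\Gamma_j|+|D_j|$. Put $\Omega_U=\{(i,j):j\in J,\ i\in U_j\}$, and define $\Omega_D$ in the same way. By (4),

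$$\sum_{j\in J}|Z_j|\le|\Omega_U|+|\Omega_D|+6N/h.\tag{6}$$

We show that both sets are routings. Parameter columns not specified below are zero.

*The set $\Omega_U$.* Take $K=(y\setminus\Omega_U)\cup A$. Fix a color $g$ and consider the labels $j\in J$ of that color. If $w_j\in E(U_j)$ and $\sum_jw_j\in V$, then each $w_j$ lies in $V_j$ and so is zero. These sets $U_j$ are therefore disjoint, and their union is independent modulo $V$. Extend the union to a basis $I_g$ modulo $V$.

Use the untransposed frame given by $F,J_1,J_2$ and these $I_g$, with

$$\theta^1_j=v_j\ \ (j\in J_1),\qquad\theta^2_j=M_j\ \ (j\in J_2),\qquad\theta^3_j=M_j-\sum_{i\in U_j}M_{ij}e_i\ \ (j\in J).$$

All three matrices are supported on $K$, and each $Q_g$ is invertible. Let $j\in J$ have color $g$. Since $M_j\in V$, coordinate $i\in I_g$ of $Q_g^{-1}\theta^3_j$ is $-M_{ij}\ne0$ if $i\in U_j$, and zero otherwise. Hence $\Omega_U\in\mathcal H(K,\chi)$. As $y$ is not compressible, $|\Omega_U|<|A|+t$.

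*The set $\Omega_D$.* Take $K=y\setminus\Omega_D$. For $j\in J$, choose $u_j\perp V_j$ with $u_j(i)\ne0$ for all $i\in D_j$. This is possible because $e_i\notin V_j$ for these $i$, and a real vector space is not a finite union of proper subspaces.

Let $\Gamma^g$ be the union of the $\Gamma_j$ over the labels $j\in J$ of color $g$. Choose a maximal subset of $\Gamma^g$ independent modulo $V'$, and extend it to a basis $I_g$ modulo $V'$. Use the transposed frame given by $F,J_1,\emptyset$ and these $I_g$. Set $\theta^1_j=v_j$ for $j\in J_1$. For $j\in J$, let $\theta^3_j$ equal $u_j$ on $I_{\chi(j)}\cap\Gamma_j$ and zero elsewhere. Again the parameters are supported on $K$ and each $Q_g$ is invertible.

Let $j\in J$ have color $g$, and put $\tilde u_j=Q_g^{-\top}\theta^3_j$. This vector is orthogonal to $V'$ and agrees with $\theta^3_j$ on $I_g$. The vector $u_j$ is also orthogonal to $V'$, and it vanishes on $S_{j'}$ for every other label $j'$ of color $g$. Thus $\tilde u_j-u_j$ is orthogonal to

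$$V'+E(I_g\cap\Gamma^g)=V'+E(\Gamma^g).$$

Now let $i\in D_{j'}$, where $j'\in J$ has color $g$. By maximality of $\Gamma_{j'}$, there is $w\in E(\Gamma_{j'})$ with $e_i-w\in V\cap E(Z_{j'})$. By (5), $e_i\in V'+E(\Gamma^g)$. Hence $\tilde u_j(i)=u_j(i)$, which is nonzero exactly when $j=j'$. This shows $\Omega_D\in\mathcal H(K,\chi)$. Taking the empty set for $A$ in the definition of compressibility gives $|\Omega_D|<t$.

Substituting both bounds in (6) completes the proof. □

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $Y$ be $N$-diffuse and put $\varepsilon=c\lambda^{-1/4}$. With probability at least $1-2^{-N}-\Pr(|Y|>N)$, for every $M\in\mathbb R^{n\times L}$ there is a set of at most*

$$\operatorname{rank}M+\varepsilon\min(n,L)$$

*lines that covers all but at most $|\operatorname{supp}M\setminus Y|+\varepsilon N$ elements of $Y\cap\operatorname{supp}M$. In particular, (1) holds for all $k$.*

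**Proof.** The statement is invariant under transposition, so assume $n\le L$. Since $\lambda^{1/4}\le h\le2\lambda^{1/4}$, the choice $c=1300$ gives $3/h\le\varepsilon$ and $2t+6N/h\le\varepsilon N$.

Fix $\chi$. A compressible $y$ is specified by $y_0=y\setminus\Omega$, the set $A$, and a member $\Omega$ of $\mathcal H(y_0\cup A,\chi)$. It satisfies $|y|\ge|y_0|+|A|+t$. The sum of $q^{|y_0|}$ over all sets $y_0$ is $(1+q)^{nL}\le e^N$, and the same holds for $A$. By Lemma 6,

$$\sum_{y\ \chi\text{-compressible}}q^{|y|}\le e^{2N}\,2^{70h^3N}\,q^t=e^{2N}2^{-10h^3N}\le2^{-7h^3N}.\tag{7}$$

Call $y$ bad if $|y|\le N$ and the conclusion fails for some $M$. Such an $M$ has $|\operatorname{supp}M\setminus y|\le N$, since otherwise the empty set of lines would do. By Lemmas 5 and 7, a bad $y$ is $\chi$-compressible for at least one third of all colorings. Averaging (7) over $\chi$ and using Definition 1,

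$$\Pr(Y\text{ is bad})\le2^{N\sqrt\lambda}\cdot3\cdot2^{-7h^3N}\le2^{-N}.$$

Finally, $\operatorname{card}(Y-M)\ge|\operatorname{supp}M\setminus Y|+|Y\setminus\operatorname{supp}M|$. The selected lines therefore miss at most $\operatorname{card}(Y-M)+\varepsilon N$ ones of $Y$, which gives (1). □

Theorem 1 says that, outside about $k$ lines, a matrix of rank $k$ pays one false nonzero for each true label that it reaches, up to an additive $\varepsilon N$. The values of its entries play no role. A few dense head labels do not disturb the result: if $L_0$ arbitrary columns are appended to $Y$, then (1) holds with $L_0$ more lines on its left side.

The theorem also holds over each fixed finite field $\mathbb F$, with $c$ depending on $\mathbb F$. Lemma 4 is then replaced by the trivial bound $|\mathbb F|^p2^r$. The only other use of the reals is the choice of $u_j$. A uniformly random $u_j\perp V_j$ is nonzero on at least half of $D_j$ in expectation, so at least half of $\Omega_D$ forms a routing. This changes only the constants.

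## 6. CONSEQUENCES

### 6.1 Results on Long-tailed Labels

We can now answer the question in the title.

**Theorem 2.** *Consider a sequence of matrices with independent entries, where $\Pr(Y_{ij}=1)=\pi_j$ and $\pi_1\ge\dots\ge\pi_L$. Put $N_0=n\sum_j\pi_j$. Suppose that $n+L=o(N_0)$, that $N_0=o(nL)$, and that any $o(L)$ labels carry $o(N_0)$ ones in expectation. With probability tending to one, uniformly over $0\le k\le\min(n,L)$,*

$$R_Y(k)=\min_{0\le b\le k}\ (n-k+b)\sum_{j>b}\pi_j\ +\ o(N_0).\tag{8}$$

*If $L\le n$, the minimum is attained at $b=k$.*

**Proof.** Fix $0<\delta<1$. By Bernstein's inequality, the number of ones in a given submatrix differs from its mean by more than $\delta N_0$ with probability at most $2e^{-\delta^2N_0/3}$. There are at most $2^{n+L}$ submatrices. So, with probability tending to one, all these counts are within $o(N_0)$ of their means.

On this event, $C_Y(k)$ equals the right side of (8), where $b$ is the number of selected columns. Moreover, any $o(\min(n,L))$ lines contain $o(N_0)$ ones.

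Take $N=\lceil2N_0\rceil$, so that $\lambda\to\infty$, and $|Y|\le N$ on the same event. At most $2^{-\sqrt\lambda}L=o(L)$ labels have $\pi_j>2^{\sqrt\lambda}q$. Setting their columns to zero gives an $N$-diffuse matrix and changes $R_Y$ and $C_Y$ by $o(N_0)$. Apply Theorem 1 to that matrix. The extra $\varepsilon\min(n,L)$ lines cover $o(N_0)$ ones, so $R_Y(k)=C_Y(k)+o(N_0)$.

If $L\le n$ and $b<k$, the ordering of the $\pi_j$ gives

$$\sum_{j>k}\pi_j\le\Big(1-\frac{k-b}{L-b}\Big)\sum_{j>b}\pi_j\le\Big(1-\frac{k-b}n\Big)\sum_{j>b}\pi_j.$$

Hence $b=k$ is optimal. □

The condition on the frequencies holds for power laws $\pi_j\propto j^{-a}$ with $0\le a<1$. When $L\le n$, the interpretation in [15] is thus asymptotically optimal at every rank: keep the $k$ most frequent labels and treat the others as outliers.

When $L>n$ it can fail. For equal frequencies, keeping $k$ labels costs $(1-k/L)N_0$ to leading order. The optimum costs $(1-k/n)N_0$ and is obtained by keeping $k$ examples.

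For $L=n$ and $\pi_j=\pi$ with $1/n\ll\pi\ll1$, formula (8) gives

$$R_Y(\alpha n)=(1-\alpha+o(1))\,\pi n^2\qquad(0\le\alpha\le1).$$

The rigidity of a sparse random matrix is therefore linear in $1-\alpha$, whereas that of a generic matrix is $(1-\alpha)^2n^2$.

### 6.2 Algorithm Analysis

Let $\operatorname{opt}_\mu(Y)=\min_M\big(\mu\operatorname{rank}M+\operatorname{card}(Y-M)\big)$, where $M$ ranges over all real matrices.

**Theorem 3.** *On the event of Theorem 1, for every $\mu\ge0$,*

$$0\le\operatorname{cut}_\mu(Y)-\operatorname{opt}_\mu(Y)\le\varepsilon\big(\mu\min(n,L)+N\big).$$

*For every binary matrix $T$ whose bipartite graph is a forest, $\operatorname{opt}_\mu(T)=\operatorname{cut}_\mu(T)$.*

**Proof.** The first claim follows from (1).

For the second, let $T$ be $a\times b$ with $f$ ones, so that its graph has $\kappa=a+b-f$ components. Form the block diagonal matrix with $s$ copies of $T$, and permute its rows and columns uniformly to obtain $Y$. Take $N=s(a+b)$, so that $q=\Theta(1/s)$. At most $(s\kappa)!\,(a!\,b!)^s$ pairs of permutations preserve the block matrix. By Stirling's formula,

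$$\Pr(Y=y)\le\frac{(s\kappa)!\,(a!\,b!)^s}{(sa)!\,(sb)!}=2^{O(s)}s^{-sf}=2^{O(s)}q^{sf},$$

where the constants depend on $T$. Since $|Y|=sf\le N$, the matrix $Y$ is $N$-diffuse for large $s$, and some realization satisfies the first claim.

Every realization has $\operatorname{cut}_\mu(Y)=s\operatorname{cut}_\mu(T)$ and $\operatorname{opt}_\mu(Y)\le s\operatorname{opt}_\mu(T)$. Dividing by $s$ and letting $s\to\infty$ gives $\operatorname{cut}_\mu(T)\le\operatorname{opt}_\mu(T)$. The reverse inequality holds for every matrix. □

## 7. CONCLUSION

For sparse random label matrices, the best exact low-rank and sparse decomposition costs, to leading order, the same as copying whole rows and columns. This determines their rigidity at every rank, shows when tail labels are the right outliers, and reduces the penalized problem to a minimum cut. The errors in Theorem 1 are additive and decay slowly, so it gives no numerical guarantee at the sizes of current benchmarks. The optimal order of $\varepsilon$ remains open, as does the version in which a nonzero Frobenius residual is allowed.
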